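# Termination time of the inertial Forward–Backward algorithm on sharp problems, within and beyond Nesterov's rule

Claude

*Autonomous unpublished manuscript*

**Abstract**

On a convex composite problem with weak sharp minima, the inertial Forward–Backward algorithm with step $\gamma\le 1/L$ reaches an exact minimizer. We ask how long it takes to produce two consecutive minimizers; when the minimizer is unique, this is the time at which the algorithm stops. Let $\kappa$ be the initial distance to the solution set, divided by the product of the step and the sharpness modulus. For the over-relaxation term $n/(n+b)$, the worst case over all problems in all dimensions has exact order $\kappa^{6/(2b+3)}$ if $0<b<3$, and $\kappa^{(b+3)/(2b+3)}$ if $b\ge3$. Inertia therefore improves the worst-case order of the Forward–Backward algorithm exactly when $b>3/2$. As $\kappa\to\infty$, the best worst-case time is asymptotic to $\sqrt{3e\,\kappa\ln\kappa}$ over all choices of $b$, and to $\sqrt{3\kappa\ln\kappa}$ over all non-decreasing over-relaxation sequences in $[0,1]$.

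**Keywords** Convex optimization · Inertial FB algorithm · Nesterov's rule · Weak sharp minima · Finite termination

**Mathematics Subject Classification** 90C25 · 90C60 · 65K10

## 1 Introduction

Let $\mathcal H$ be a real Hilbert space. We consider the problem

$$\min_{x\in\mathcal H}F(x),\qquad F=f+g, \tag{M}$$

under the following hypotheses:

- H.1 $f$ is convex and differentiable, and $\nabla f$ is $L$-Lipschitz.
- H.2 $g:\mathcal H\to\mathbb R\cup\{+\infty\}$ is proper, convex and lower semi-continuous.
- H.3 The set $X^*=\operatorname{argmin}F$ is non-empty and, with $F^*=\min F$, there is $\mu>0$ such that $F(x)-F^*\ge\mu\operatorname{dist}(x,X^*)$ for all $x$.

Hypothesis H.3 says that $F$ has weak sharp minima [10]. It holds for every polyhedral function with a minimizer, and so for solvable linear programs.

Fix $\gamma>0$ with $\gamma L\le1$, and let $T(x)=\operatorname{prox}_{\gamma g}(x-\gamma\nabla f(x))$. Given $x_0=y_0$ and a sequence $a=\{a_n\}_{n\ge1}$ in $[0,1]$, the inertial Forward–Backward algorithm (i-FB) is

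$$x_n=T(y_{n-1}),\qquad y_n=x_n+a_n(x_n-x_{n-1}),\qquad n\ge1. \tag{1.1}$$

The choice $a_n=0$ gives the Forward–Backward algorithm (FB). The accelerated methods of [9, 21] take $a_n=(s_n-1)/s_{n+1}$, subject to Nesterov's rule

$$s_{n+1}^2-s_{n+1}\le s_n^2. \tag{NR}$$

For $a_n=n/(n+b)$ the rule amounts to $b\ge3$, and it gives $F(x_n)-F^*=O(n^{-2})$ [4, 11, 25]. For $0<b<3$, Apidopoulos, Aujol and Dossal [2] proved the rate $O(n^{-2b/3})$. Attouch, Chbani and Riahi [5] independently obtained every smaller exponent. For the associated differential inclusion, the exponent $2b/3$ is attained by $F(x)=|x|$ [1].

On this same function the algorithm does something that the continuous model does not: it lands on $0$ and stops. We ask when this happens. Define the *termination time*

$$N=\min\{n\ge0:\ x_n\in X^*\text{ and }x_{n+1}\in X^*\}.$$

If the minimizer is unique, as it is in all our lower bounds, $N$ is the index from which the iterates equal it. Let $\mathcal N(a,\kappa)$ be the supremum of $N$ over all spaces, problems, steps and starting points as above with

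$$\operatorname{dist}(x_0,X^*)\le\kappa\,\gamma\mu .$$

We write $\mathcal N_b(\kappa)$ when $a_n=n/(n+b)$. Our first result (Theorem 1) is that, up to constants depending only on $b$,

$$\mathcal N_b(\kappa)\asymp\kappa^{\theta(b)},\qquad \theta(b)=\frac{\max\{6,\ b+3\}}{2b+3}. \tag{1.2}$$

Under Nesterov's rule, $|x|$ attains the worst-case order. Beyond the rule it does not (Theorem 2), and we construct slower examples whose dimension grows with $\kappa$. We then find the best possible choice of $b$ and the best possible non-decreasing sequence $a$, with exact leading constants (Theorem 3).

Finite termination without inertia is classical [10, 15, 22]. For inertial methods, finite identification of the active manifold is proved in [16, 18]. The closest quantitative results concern the smallest squared residual among the first $n$ iterates. It is $O(n^{-3})$ for $b\ge3$ [17, 24] and $O(n^{-1-2b/3})$ for $b<3$, by Chen, Shi and Yuan [12], with $\gamma<1/L$ in the composite case. Under H.3 these estimates lead to the exponents $2/3$ and $6/(2b+3)$ for the first optimal iterate. The upper bound in (1.2) for $b\le3$ is thus essentially a consequence of known work. On the side of lower bounds, Du [14] determined the worst case of the smallest queried gradient for Nesterov's original method on smooth functions. To our knowledge, the lower bounds on the termination time, the upper bound for $b>3$, and Theorems 2 and 3 are new.

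Several ingredients come from elsewhere. The extra dissipation caused by the discretization is emphasized in [12, 24]. Decay of order $n^{-2b/3}$ for large $b$ is known under quadratic growth [3, 6, 7]. In that setting, [6, 7] choose $b$ logarithmic in the accuracy, and [6] uses the distance to $X^*$ in the energy.

Section 2 collects the basic estimates. Section 3 treats a fixed parameter $b$, and Section 4 optimizes the over-relaxation sequence. Two auxiliary facts are proved in the Appendix.

## 2 Definitions and basic estimates

Replacing $F$ by $x\mapsto F(\gamma\mu x)/(\gamma\mu^2)$, we may assume that

$$\gamma=\mu=1,\qquad L\le1 .$$

We do so in all proofs, except in Section 3.3, where $\gamma=1$ but $\mu\neq1$. Put $a_0=0$, $x_{-1}=x_0$, and

$$v_n=x_n-x_{n-1},\qquad w_n=F(x_n)-F^*,\qquad d_n=\operatorname{dist}(x_n,X^*),$$

$$K_n=\tfrac12\|v_n\|^2,\qquad H_n=w_n+K_n,\qquad h_n=\tfrac12d_n^2,\qquad \eta_n=h_n-h_{n-1}.$$

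For $n\ge1$, the definition of the proximal operator gives

$$p_n:=y_{n-1}-x_n-\nabla f(y_{n-1})+\nabla f(x_n)\in\partial F(x_n).$$

Since $d_n\le w_n\le\|p_n\|d_n$, we have $\|p_n\|\ge1$ whenever $x_n\notin X^*$.

We use the usual descent inequality with one additional term. Refinements of this kind are known (see for example [27]); a proof is given in the Appendix.

**Lemma 1** *For all $n\ge0$ and $z\in\mathcal H$,*

$$F(x_{n+1})+\tfrac12\|x_{n+1}-z\|^2+\tfrac12\|p_{n+1}\|^2\le F(z)+\tfrac12\|y_n-z\|^2. \tag{2.1}$$

*If $f=0$, the right side exceeds the left by exactly $g(z)-g(x_{n+1})-\langle p_{n+1},z-x_{n+1}\rangle$.*

For FB, take for $z$ the projection of $x_n$ on $X^*$. This gives $d_{n+1}\le d_n-1$ as long as $x_{n+1}\notin X^*$, with equality for $g=|\cdot|$ and $f=0$. Hence

$$\mathcal N(0,\kappa)=\lceil\kappa\rceil. \tag{2.2}$$

For any sequence $a$, apply (2.1) with $n=0$, first with $z=x_0$ and then with $z$ the projection of $x_0$. If $d_0\le\kappa$, we obtain

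$$H_1\le w_0,\qquad w_1+h_1\le\tfrac12\kappa^2,\qquad K_1\le2\kappa^2. \tag{2.3}$$

**Lemma 2** *For all $n\ge1$,*

$$H_{n+1}+\tfrac12\|p_{n+1}\|^2\le w_n+a_n^2K_n, \tag{2.4}$$

$$w_{n+1}+\eta_{n+1}+\tfrac12\|p_{n+1}\|^2\le a_n\eta_n+(a_n+a_n^2)K_n. \tag{2.5}$$

*In particular $\{H_n\}$ is non-increasing, and*

$$N\le n+4H_n+1. \tag{2.6}$$

*Proof* Inequality (2.4) is (2.1) with $z=x_n$. For (2.5), let $z$ be the projection of $x_n$ on $X^*$. Then $\frac12\|x_{n+1}-z\|^2\ge h_{n+1}$, and

$$\tfrac12\|y_n-z\|^2=h_n+a_n\langle x_n-z,v_n\rangle+a_n^2K_n,$$

$$\langle x_n-z,v_n\rangle=h_n+K_n-\tfrac12\|x_{n-1}-z\|^2\le\eta_n+K_n.$$

By (2.4), at most $2H_n$ iterates of index greater than $n$ lie outside $X^*$. Each of the pairs $(n+1,n+2),(n+3,n+4),\dots$ contained in $[n+1,N]$ contains the index of such an iterate. This proves (2.6). $\square$

Finally, $\eta_n=d_n(d_n-d_{n-1})-\frac12(d_n-d_{n-1})^2$, so that

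$$-d_n\|v_n\|-K_n\le\eta_n\le d_n\|v_n\|. \tag{2.7}$$

Since $d_n\|v_n\|\le w_n\sqrt{2K_n}\le H_n^{3/2}$, it follows that

$$H_n+|\eta_n|\le3\max\{1,H_n\}^{3/2}. \tag{2.8}$$

## 3 Termination analysis for the i-FB algorithm

The results of this section concern the following scheme.

> **Algorithm 1** i-FB with parameter $b$
>
> Let $b>0$, $\gamma>0$ with $\gamma L\le1$, and $x_0=y_0\in\mathcal H$. For $n\ge1$, set
> $$x_n=T(y_{n-1}),\qquad y_n=x_n+\frac n{n+b}(x_n-x_{n-1}).$$

In this section $c$ and $C$ denote positive constants that depend only on $b$, and $A\asymp B$ means $cB\le A\le CB$.

**Theorem 1** *Let $b>0$. For all $\kappa\ge1$,*

$$\mathcal N_b(\kappa)\asymp\begin{cases}\kappa^{6/(2b+3)}&\text{if }0<b<3,\\[2pt] \kappa^{(b+3)/(2b+3)}&\text{if }b\ge3.\end{cases}$$

*The lower bounds hold with $f=0$ and a unique minimizer, in dimension one if $b\ge3$ and in dimension $O(\kappa^{3/(2b+3)})$ if $b<3$.*

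The change of regime at $b=3$ disappears if the starting point is measured by its objective value.

**Theorem 2** *Let $b>0$ and $\Delta\ge1$, and assume H.1–H.3. If $F(x_0)-F^*\le\Delta\gamma\mu^2$, then Algorithm 1 satisfies*

$$N\le C\Delta^{(b+3)/(2b+3)}.$$

*For $\mathcal H=\mathbb R$, $f=0$, $g=\mu|\cdot|$ and $x_0=\Delta\gamma\mu$, we have $N\asymp\Delta^{(b+3)/(2b+3)}$.*

**Corollary 1** *As $\kappa\to\infty$, the ratio $\mathcal N_b(\kappa)/\mathcal N(0,\kappa)$ tends to $0$ if and only if $b>3/2$, and to $+\infty$ if and only if $b<3/2$. Moreover $\mathcal N_3(\kappa)\asymp\kappa^{2/3}$.*

*Proof (Corollary 1)* Compare Theorem 1 with (2.2). The function $\theta$ is strictly decreasing, and $\theta(3/2)=1$. $\square$

We outline the proofs of the two theorems before giving the details.

1. Once $(1-a_n)\sqrt{H_n}$ is small, a corrected version of $H_n$ loses about the fraction $\frac23(1-a_n)$ of its value per step, or more. For $|x|$ it loses about that fraction plus a bounded amount.
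2. By (2.6), the algorithm terminates in $O(n)$ steps once $H_n$ is of order $n$. Together with Step 1 and the estimate of [2], this gives the upper bounds.
3. For $b<3$ we build a trajectory that keeps passing its energy to new coordinates, along which the function is less and less steep. The losses $\frac12\|p_n\|^2$ in (2.4) then cost only a constant factor over the whole construction.

### 3.1 Decay of the energy

Here $a$ is any non-decreasing sequence in $[0,1]$, since we shall use these lemmas again in Section 4. Set

$$\beta_n=1-a_n,\qquad\lambda_n=\tfrac23\beta_n,\qquad\Pi_{m,n}=\prod_{k=m}^{n-1}(1-\lambda_k),$$

and, for $n\ge1$,

$$\varepsilon_n=\beta_n^2+\beta_{n-1}-\beta_n,\qquad J_n=H_n+\lambda_{n-1}(w_n+\eta_n).$$

**Lemma 3** *For $n\ge1$ there is a number $R_n$, with $|R_n|\le\varepsilon_n(H_n+|\eta_n|)$, such that*

$$J_{n+1}\le(1-\lambda_n)J_n+R_n. \tag{3.1}$$

*If $f=0$, $g$ is positively homogeneous and $X^*=\{0\}$, then, whatever the value of $\mu$,*

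$$J_{n+1}=(1-\lambda_n)J_n+R_n-\tfrac{1+\lambda_n}2\|p_{n+1}\|^2-D_n,\qquad D_n:=w_n-\langle p_{n+1},x_n\rangle. \tag{3.2}$$

*Proof* Add $\lambda_n$ times (2.5) to (2.4). The left side is $J_{n+1}+\frac{1+\lambda_n}2\|p_{n+1}\|^2$. The right side equals $(1-\lambda_n)J_n+R_n$, where

$$R_n=\beta_n^2\Big(\tfrac49w_n-(1-\lambda_n)K_n-\tfrac29\eta_n\Big)-\tfrac23(1-\lambda_n)(\beta_{n-1}-\beta_n)(w_n+\eta_n).$$

This proves (3.1) and the bound on $R_n$.

In the homogeneous case $g(x_{n+1})=\langle p_{n+1},x_{n+1}\rangle$, so the slack in (2.1) is $g(z)-\langle p_{n+1},z\rangle$. Hence the slack in (2.4) is $D_n$. Since $X^*=\{0\}$, every step in the proof of (2.5) is an equality. $\square$

From now on $c_0=10^{-3}$.

**Lemma 4** *Let $m\ge1$ and $G\ge1$ satisfy $H_m\le G$ and $\beta_{m-1}\sqrt G\le c_0$. Then for all $n\ge m$,*

$$H_n\le\max\{1,\ 2G\,\Pi_{m,n}\}. \tag{3.3}$$

*If moreover $H_k\ge1$ for $m\le k<n$, then*

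$$\sum_{k=m}^{n-1}\frac{|R_k|}{\Pi_{m,k+1}}\le\frac G{25}. \tag{3.4}$$

*Proof* If $k\ge m$ and $H_k\ge1$, then (2.8) gives

$$|J_k-H_k|\le2\beta_{k-1}H_k^{3/2}\le2c_0H_k. \tag{3.5}$$

We argue by induction on $n$; the case $n=m$ is clear. Let $n>m$. As $\{H_k\}$ is non-increasing, we may assume $1\le H_k\le2G\Pi_{m,k}$ for $m\le k<n$. By Lemma 3, (2.8) and $\lambda_k\le c_0$,

$$\frac{|R_k|}{\Pi_{m,k+1}}\le9G^{3/2}\varepsilon_k\Pi_{m,k}^{1/2}.$$

We have $\beta_k\Pi_{m,k}^{1/2}\le3(\Pi_{m,k}^{1/2}-\Pi_{m,k+1}^{1/2})$. Telescoping both parts of $\varepsilon_k$ therefore gives

$$\sum_{k\ge m}\varepsilon_k\Pi_{m,k}^{1/2}\le4\beta_{m-1}.$$

So the sum in (3.4) is at most $36c_0G\le G/25$. Iterating (3.1) now yields

$$J_n\le\big(1+2c_0+\tfrac1{25}\big)G\,\Pi_{m,n}.$$

If $H_n\ge1$, then (3.5) gives $H_n\le2G\Pi_{m,n}$. $\square$

For $f=0$ and $g=|\cdot|$ on $\mathbb R$, we have $v_{n+1}=a_nv_n-p_{n+1}$ and $|p_{n+1}|\le1$. By induction,

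$$|v_n|\le n,\qquad\beta_{n-1}|v_n|\le1\qquad(n\ge1). \tag{3.6}$$

For this function Lemma 4 has a converse.

**Lemma 5** *Let $f=0$ and $g=|\cdot|$ on $\mathbb R$. Let $m\ge1$ and $G\ge10^5$ satisfy $H_m\ge G$ and $\beta_{m-1}\sqrt G\le c_0$. Then $N\ge m$ and*

$$G\,\Pi_{m,N+1}\le160N. \tag{3.7}$$

*Proof* Since $H_{N+1}=0$, we have $N\ge m$. For $k\ge1$, we have $D_k=(p_k-p_{k+1})x_k$ and $(p_{k+1}-p_k)x_{k+1}\ge0$. Therefore

$$D_k\le(p_{k+1}-p_k)v_{k+1}\le p_{k+1}v_{k+1}-a_kp_kv_k+1.$$

Put $\widehat J_k=J_k+p_kv_k$. Using (3.2), (3.6) and $a_k=1-\lambda_k-\beta_k/3$, we obtain

$$\widehat J_{k+1}\ge(1-\lambda_k)\widehat J_k+R_k-3. \tag{3.8}$$

For $k\ge m$ we have $a_k\ge1/2$, so $|v_k|\le2(|v_{k+1}|+1)$. Also $w_k\le w_{k+1}+|v_{k+1}|$. Together these give $H_k\le9H_{k+1}+5$.

Let $m'\ge m$ be the first index with $H_{m'}\le G$. The last inequality shows that $H_{m'}\ge G/10$. Lemma 4 applies from $m'$, and (3.5) gives

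$$\widehat J_{m'}\ge(1-2c_0)\frac G{10}-\sqrt{2G}\ge0.09\,G.$$

Let $n\ge m'$ be the first index with $H_n<1$. Then $n\le N+1$, and $\widehat J_n\le5$ by (2.8). Iterating (3.8) and using (3.4),

$$5\ge\widehat J_n\ge\frac G{20}\Pi_{m',n}-3N\ge\frac G{20}\Pi_{m,N+1}-3N.$$

As $N\ge1$, this proves (3.7). $\square$

### 3.2 Upper bounds and the one-dimensional example

We return to $a_n=n/(n+b)$. Since $\ln(1-\lambda_k)=-\frac{2b}{3k}+O(k^{-2})$,

$$\Pi_{m,n}\asymp(m/n)^{2b/3}\qquad(1\le m\le n). \tag{3.9}$$

*Proof (Theorem 2)* For $G\ge1$, put $m(G)=1+\lceil b\sqrt G/c_0\rceil$, so that $\beta_{m(G)-1}\sqrt G\le c_0$. If $H_{m(G)}\le G$, then (2.6), (3.3) and (3.9) give

$$N\le n+5+CG^{1+b/3}n^{-2b/3}\qquad(n\ge m(G)).$$

Choose $n=m(G)+\lceil G^{(b+3)/(2b+3)}\rceil$. Since $\frac{b+3}{2b+3}>\frac12$, we have shown that

$$H_{m(G)}\le G\quad\Longrightarrow\quad N\le CG^{(b+3)/(2b+3)}. \tag{3.10}$$

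By (2.3) this applies with $G=\Delta$.

For the lower bound we may assume that $\Delta$ is large, because $N\ge1$. Let $m=\lfloor\sqrt\Delta/2\rfloor$. By (3.6), $H_m\ge x_m\ge\Delta/2$. Lemma 5 thus applies with $G=c\Delta$ for a small enough $c$. By (3.9) it gives $\Delta^{1+b/3}\le CN^{1+2b/3}$. $\square$

*Proof (Theorem 1, except the lower bound for $b<3$)* Let $x^*$ be the projection of $x_0$ on $X^*$, let $t_n=n+b-1$, and consider the energy of [2],

$$E_n=t_n^2w_n+\tfrac12\|\nu(x_{n-1}-x^*)+t_nv_n\|^2+\tfrac\xi2\|x_{n-1}-x^*\|^2 .$$

We use two published facts, valid for $n\ge1$ without any sharpness.

- If $0<b<3$, $\nu=\frac{2b}3$ and $\xi=\frac{2b(3-b)}9$, then by [2, Lemma 2, in the form (3.38)],
$$E_{n+1}\le\Big(1+\frac{2(3-b)}{3t_n}+\frac{2(9-b^2)}{9t_n^2}\Big)E_n.$$
- If $b\ge3$, $\nu=b-1$ and $\xi=0$, then $E_{n+1}\le E_n$ ([4, 25]; see [2, Theorem 1]).

In both cases $E_1\le C\kappa^2$ by (2.3).

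Let $b<3$. Then $E_n\le C\kappa^2n^{2-2b/3}$, and $n^2H_n\le CE_n$ because $\xi>0$. So (2.6) gives $N\le n+1+C\kappa^2n^{-2b/3}$. We conclude by taking $n=\lceil\kappa^{6/(2b+3)}\rceil$.

Let $b\ge3$. The points $z_n=x_{n-1}+\frac{t_n}{b-1}v_n$ stay within $C\kappa$ of $x^*$. So do the $x_n$, because $x_n$ is a convex combination of $x_{n-1}$ and $z_n$. Hence $\|v_n\|\le C\kappa/n$, and

$$H_n\le C\kappa^2/n^2. \tag{3.11}$$

In particular $H_{m(G)}\le C\kappa^2/G$, so (3.10) applies with $G$ a large multiple of $\kappa$. The matching lower bound is Theorem 2 with $\Delta=\kappa$. $\square$

### 3.3 The lower bound beyond Nesterov's rule

The next statement completes the proof of Theorem 1: for large $\kappa$, apply it with $M=\lfloor(\kappa/C)^{3/(2b+3)}\rfloor$.

**Proposition 1** *Let $b>0$. For every sufficiently large integer $M$ there is a problem on $\mathbb R^{M+2}$, satisfying H.1–H.3 with $f=0$ and $X^*=\{0\}$, and a unit vector $x_0$, such that Algorithm 1 with $\gamma=1$ has*

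$$N\ge cM^2,\qquad\text{while}\qquad1/\mu\le CM^{(2b+3)/3}.$$

We prescribe the trajectory and then fit a convex function to it, as in performance estimation [26]. Gradients that are constant on blocks of iterations also appear in the lower bounds of [19] for gradient descent. Our coordinates are discrete, weighted analogues of quadratic B-splines [13].

*Proof* No constant below depends on $M$. For a sequence $u$, define

$$(\mathcal Lu)(n)=u(n)+a_n\big(u(n)-u(n-1)\big)-u(n+1),\qquad n\ge0 .$$

Let $\rho_n=\prod_{k=1}^n(1+b/k)\asymp(n+1)^b$. With $\phi(n)=\rho_n(u(n+1)-u(n))$ and $\phi(-1)=0$, we have

$$\rho_n(\mathcal Lu)(n)=\phi(n-1)-\phi(n). \tag{3.12}$$

This identity implies a minimum principle, stated as Lemma 7 in the Appendix.

**Step 1: the coordinates.** Assume $M\ge4$. For $j\ge0$ set

$$\ell_j=\min\{(j+2)^2,M\},\qquad n_0=0,\qquad n_{j+1}=n_j+\ell_j,$$

$$I_j=\{n_j,\dots,n_{j+1}-1\},\qquad\omega_j=\sum_{n\in I_j}\rho_n .$$

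We have $4\le\ell_j\le\ell_{j+1}\le\frac94\ell_j$ and $n_{j+1}+1\le5(n_j+1)$. The weights $\rho_n$ are therefore comparable on neighbouring blocks.

For $j\ge1$, define $\Lambda_j$ by $\Lambda_j(-1)=0$ and

$$\Lambda_j(n)-\Lambda_j(n-1)=\begin{cases}\rho_n/\omega_{j-1}&n\in I_{j-1},\\-\rho_n/\omega_j&n\in I_j,\\0&\text{otherwise.}\end{cases}$$

It rises from $0$ to $1$ on $I_{j-1}$ and returns to $0$ on $I_j$. Put

$$q_j=\Big(\sum_{i\ge0}\frac{\Lambda_j(i)}{\rho_i}\Big)^{-1},\qquad U_j(n)=q_j\sum_{0\le i<n}\frac{\Lambda_j(i)}{\rho_i},\qquad\zeta_j=U_j(n_j).$$

The sequence $U_j$ is non-decreasing, equal to $0$ for $n\le n_{j-1}$, and equal to $1$ for $n\ge n_{j+1}$. By (3.12), $\mathcal LU_j$ equals $-q_j/\omega_{j-1}$ on $I_{j-1}$, equals $q_j/\omega_j$ on $I_j$, and vanishes elsewhere.

The sum of $\Lambda_j$ over each of its two blocks is comparable to $\ell_j$. Hence

$$\omega_j\asymp\ell_j\rho_{n_j},\quad q_j\asymp\frac{\rho_{n_j}}{\ell_j},\quad\zeta_j\asymp1,\quad1-\zeta_j\asymp1,\quad U_j(n+1)-U_j(n)\le\frac C{\ell_j}. \tag{3.13}$$

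Set $U_0\equiv1$, $q_0=0$, and $u_j=U_j-U_{j+1}$ for $j\ge0$. Then $0\le u_j\le1$. Indeed, non-negativity is clear for $n\le n_j$ and for $n\ge n_{j+1}$, and it follows in between from Lemma 7.

Let $\{e_j\}$ be orthonormal. With $\alpha_0=1$ and amplitudes $\alpha_j>0$ to be chosen, define

$$x_n=\sum_{j\ge0}\alpha_ju_j(n)e_j .$$

Then $x_0=e_0$. For $n_k\le n\le n_{k+1}$, only the coordinates $k-1,k,k+1$ of $x_n$ can be non-zero. On $I_k$, the sequence $\mathcal Lx$ is the constant vector

$$P_k=\frac1{\omega_k}\Big(-\alpha_{k-1}q_ke_{k-1}+\alpha_k(q_k+q_{k+1})e_k-\alpha_{k+1}q_{k+1}e_{k+1}\Big), \tag{3.14}$$

where the first term is absent if $k=0$.

**Step 2: the amplitudes.** For $k\ge1$ we have $x_{n_k}=\alpha_{k-1}(1-\zeta_k)e_{k-1}+\alpha_k\zeta_ke_k$. With $X=\alpha_{k-1}^2(1-\zeta_k)$ and $Y=\alpha_k^2\zeta_k$,

$$\langle P_{k-1},x_{n_k}\rangle=\frac{(q_{k-1}+q_k)X-q_kY}{\omega_{k-1}},\qquad\langle P_k,x_{n_k}\rangle=\frac{(q_k+q_{k+1})Y-q_kX}{\omega_k}.$$

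We choose $\alpha_k>0$ so that these two numbers agree, that is,

$$\Big(\frac{q_{k-1}+q_k}{\omega_{k-1}}+\frac{q_k}{\omega_k}\Big)X=\Big(\frac{q_k}{\omega_{k-1}}+\frac{q_k+q_{k+1}}{\omega_k}\Big)Y .$$

By (3.13), $\alpha_k\asymp\alpha_{k-1}$. The common value is

$$\frac{q_{k-1}X+q_{k+1}Y}{\omega_{k-1}+\omega_k}\asymp\frac{\alpha_k^2}{\ell_k^2}.$$

Also $\langle P_0,x_0\rangle=q_1/\omega_0\asymp1$. On $I_k$ we have $\mathcal L\langle P_k,x\rangle=\|P_k\|^2\ge0$, so Lemma 7 extends these lower bounds from the endpoints to the whole block. With (3.13) and (3.14), we get for $n_k\le n\le n_{k+1}$:

$$\|x_n\|\le C\alpha_k,\qquad\|v_n\|\le\frac{C\alpha_k}{\ell_k},\qquad\|P_k\|\le\frac{C\alpha_k}{\ell_k^2},\qquad\langle P_k,x_n\rangle\asymp\frac{\alpha_k^2}{\ell_k^2}. \tag{3.15}$$

**Step 3: the function.** We claim that

$$\langle P_j,x_n\rangle\le\langle P_k,x_n\rangle\qquad\text{for all }j\text{ and all }n_k\le n\le n_{k+1}. \tag{3.16}$$

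The only positive coordinate of $P_j$ is the $j$-th, and all coordinates of $x_n$ are non-negative. So $\langle P_j,x_n\rangle\le0$ whenever $u_j(n)=0$. This settles the case $|j-k|\ge2$.

Let $|j-k|=1$. The sequence $\langle P_k-P_j,x_n\rangle$ vanishes at the endpoint shared by the two blocks, by Step 2. It is positive at the other endpoint of $[n_k,n_{k+1}]$, where $u_j$ vanishes. By (3.14), $\langle P_j,P_k\rangle\le0$, so its image under $\mathcal L$ on $I_k$ is $\langle P_k-P_j,P_k\rangle\ge0$. Lemma 7 gives (3.16).

Let $\bar n=n_{M+1}\asymp M^2$. On the span of $e_0,\dots,e_{M+1}$, which contains $x_0,\dots,x_{\bar n}$, define

$$g_0(x)=\max_{0\le k\le M}\langle P_k,x\rangle,\qquad\mu=\min_{0\le n\le\bar n}\frac{g_0(x_n)}{\|x_n\|},\qquad g=\max\{g_0,\ \mu\|\cdot\|\}.$$

By (3.15),

$$\mu\ge c\min_{0\le k\le M}\alpha_k/\ell_k^2>0. \tag{3.17}$$

The function $g$ is convex and positively homogeneous, and it satisfies H.3 with $X^*=\{0\}$.

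Let $k\le M$ and $n\in I_k$. We have $g\ge\langle P_k,\cdot\rangle$, and by (3.16) equality holds at both $x_n$ and $x_{n+1}$. Hence $y_n-x_{n+1}=P_k\in\partial g(x_{n+1})$. So $x_0,\dots,x_{\bar n}$ are the iterates of Algorithm 1, with $p_{n+1}=P_k$ and $D_n=0$. None of them is zero, and therefore $N>\bar n\ge cM^2$.

**Step 4: the sharpness modulus.** Let $k\le M$ and $n\in I_k$, with $n\ge1$. By (2.7) and (3.15),

$$H_n\asymp\alpha_k^2/\ell_k^2,\qquad|\eta_n|\le C\ell_kH_n,\qquad\|p_{n+1}\|^2\le CH_n/\ell_k^2. \tag{3.18}$$

Moreover $\ell_k\le Cn^{2/3}$. This is clear for $k=0$, and for $k\ge1$ it follows from $n\ge n_k\ge ck\ell_k\ge c\ell_k^{3/2}$. Since $\lambda_{n-1}\le C/n$ and $\varepsilon_n\le C/n^2$, the definition of $J_n$ and identity (3.2) give

$$|J_n-H_n|\le Cn^{-1/3}H_n,\qquad J_{n+1}\ge(1-\lambda_n)J_n-C\big(n^{-4/3}+\ell_k^{-2}\big)H_n .$$

Consequently there is $k_*\ge1$, depending only on $b$, with the following property. If $M\ge(k_*+2)^2$, $k_*\le k\le M$ and $n\in I_k$, then $\frac12H_n\le J_n\le2H_n$ and

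$$J_{n+1}\ge(1-\lambda_n)(1-\chi_n)J_n,\qquad\chi_n:=C\big(n^{-4/3}+\ell_k^{-2}\big)\le\tfrac12 .$$

The sum of these $\chi_n$ is bounded independently of $M$, because

$$\sum_{k=0}^M\frac1{\ell_k}\le\sum_{k\ge0}\frac1{(k+2)^2}+\frac{M+1}M\le3.$$

Also $J_{n_{k_*}}\ge c$, by (3.18) and $\alpha_k\asymp\alpha_{k-1}$. Using (3.9), we get $H_n\ge c\,\bar n^{-2b/3}$ for $n_{k_*}\le n<\bar n$. Since $\{H_n\}$ is non-increasing, this holds for all $1\le n<\bar n$.

By (3.18), $\alpha_k/\ell_k\ge cM^{-2b/3}$ for every $k\le M$. As $\ell_k\le M$, (3.17) yields $\mu\ge cM^{-1-2b/3}$. $\square$

## 4 The tuned case

The exponent $\theta(b)$ decreases to $1/2$ as $b\to\infty$. We now allow the over-relaxation sequence to depend on $\kappa$.

**Theorem 3** *As $\kappa\to\infty$, the following hold.*

*(i) Over all non-decreasing sequences $a$ in $[0,1]$,*

$$\inf_a\mathcal N(a,\kappa)\sim\sqrt{3\kappa\ln\kappa}.$$

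*This is attained asymptotically by $a_n=(s_n-1)/s_{n+1}$, with*

$$s_n=\min\Big\{1+\frac n{\sqrt{\ln\kappa}},\ \sqrt{\frac{4\kappa}{3\ln\kappa}}\Big\}.$$

*(ii) For Algorithm 1,*

$$\inf_{b>0}\mathcal N_b(\kappa)\sim\sqrt{3e\,\kappa\ln\kappa}.$$

*This is attained asymptotically by $b=\frac32\ln\kappa$.*

*(iii) Let $s_1=1$, $s_{n+1}=s_n+\frac1{3\ln(n+3)}$ and $a_n=(s_n-1)/s_{n+1}$. This sequence does not depend on $\kappa$, and*

$$\mathcal N(a,\kappa)\le(1+o(1))\sqrt{3e\,\kappa\ln\kappa}.$$

*Remark 1* Monotonicity is needed in (i), as the classical restart argument shows [20, 23]. By (3.11) with $b=3$, a run of $O(\sqrt\kappa)$ iterations halves the bound on $d_n$. Restart with geometrically decreasing run lengths until this bound is at most $1$, and finish with FB steps. This defines a non-monotone sequence with $\mathcal N(a,\kappa)=O(\sqrt\kappa)$. By (i), no non-decreasing sequence achieves this order.

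### 4.1 Approach to the solution set

Let $s_1\ge1$, and suppose that the increments $\sigma_n=s_{n+1}-s_n$ are non-increasing and lie in $[0,\frac14]$. Put $a_n=(s_n-1)/s_{n+1}$. Then $\beta_n=(1+\sigma_n)/s_{n+1}$ is non-increasing, so Section 3.1 applies. The next lemma bounds the time needed to reach the regime of Lemma 4.

**Lemma 6** *For every $\delta\in(0,1)$ there is $C_\delta$, depending only on $\delta$, with the following property. If $s_1\le1+\delta$, $d_0\le\kappa$ and*

$$\sum_{n=1}^{m-1}(1-4\sigma_n)s_n>(1+70\delta)\kappa+C_\delta s_m^2, \tag{4.1}$$

*then $H_m\le(c_0s_m/2)^2$.*

*Proof* We add a small multiple of $s_n^2H_n$ to the usual energy, written in terms of distances. Set $\pi_n=(1-4\sigma_n)s_n$, $\Phi_n=w_n+\delta K_n$, and

$$W_n=s_n^2(w_n+\delta H_n)+Z_n,\qquad Z_n=h_n+(s_n-1)\eta_n+s_n(s_n-1)K_n .$$

Multiply (2.4) by $s_{n+1}(s_{n+1}-1)+\delta s_{n+1}^2$ and (2.5) by $s_{n+1}$, and add. Since $s_{n+1}a_n=s_n-1$, we obtain

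$$W_n-W_{n+1}\ge\big(s_{n+1}-(1+\delta)(s_{n+1}^2-s_n^2)\big)w_n+\delta(2s_n-1)K_n\ge\pi_n\Phi_n. \tag{4.2}$$

From $\|v_n\|\ge|d_n-d_{n-1}|$ and (2.7),

$$\big(s_nd_n-(s_n-1)d_{n-1}\big)^2\le2Z_n\le\big(d_n+s_n\|v_n\|\big)^2 .$$

Thus $r_n=\sqrt{2W_n}$ is well defined and non-increasing. By (2.3) and $\eta_1\le h_1$, we have $2W_1\le(1+31\delta)\kappa^2$, so $r_1\le(1+16\delta)\kappa$. For $n\le m$, the inequalities $d_n\le\Phi_n$ and $H_n\le\Phi_n/\delta$ give

$$r_n\le d_n+4s_n\sqrt{H_n}\le(1+\delta)\Phi_n+B,\qquad B:=4s_m^2/\delta^2. \tag{4.3}$$

Suppose that $H_m>(c_0s_m/2)^2$. For $n\le m$ we then have $r_n>0$ and $B\le A\Phi_n$, where $A=16/(\delta^3c_0^2)$. By (4.2),

$$\pi_n\le\frac{r_n}{\Phi_n}(r_n-r_{n+1}).$$

By (4.3), the ratio $r_n/\Phi_n$ is at most $(1+\delta)^2$ while $r_n\ge(1+\delta)B/\delta$, and it is always at most $2+A$. Summing separately before and after $r_n$ falls below this level,

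$$\sum_{n=1}^{m-1}\pi_n\le(1+\delta)^2r_1+\frac{2(2+A)B}\delta\le(1+70\delta)\kappa+C_\delta s_m^2,$$

with $C_\delta=8(2+A)/\delta^3$. This contradicts (4.1). $\square$

### 4.2 Optimal termination time

*Proof (Theorem 3)* Write $\tau=\sqrt{3\kappa\ln\kappa}$.

**Upper bounds.** Fix $\delta\in(0,1)$. In case (ii) take $s_n=1+n/(b-1)$, which gives $a_n=n/(n+b)$. For large $\kappa$, all three sequences satisfy the assumptions of Section 4.1 and $s_1\le1+\delta$.

Suppose that we have indices $m\le n$ such that (4.1) holds, $s_m^2$ is of order $\kappa/\ln\kappa$, and

$$\sum_{k=m}^{n-1}\frac1{s_{k+1}}\ge\frac34\ln\kappa. \tag{4.4}$$

By Lemma 6, we may apply Lemma 4 with $G=(c_0s_m/2)^2$. Since $\beta_k\ge1/s_{k+1}$, (4.4) gives $\Pi_{m,n}\le\kappa^{-1/2}$, and so $H_n=o(\sqrt\kappa)$. By (2.6), $N\le n+o(\tau)$, uniformly over all problems. It remains to choose $m$ and $n$.

In case (i), $s_k=2\kappa/\tau$ after $O(\sqrt\kappa)=o(\tau)$ steps. Take

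$$m=\lceil(1+71\delta)\tau/2\rceil,\qquad n=m+\lceil\tau/2\rceil.$$

The sum in (4.1) is asymptotic to $(1+71\delta)\kappa$. The sum in (4.4) is at least $\tau^2/(4\kappa)=\frac34\ln\kappa$.

In cases (ii) and (iii), we have $s_k\sim2k/(3\ln\kappa)$ and $\sigma_k\to0$, uniformly for $k/\tau$ in compact subsets of $(0,\infty)$. Take

$$m=\lceil(1+71\delta)\tau\rceil,\qquad n=\lceil e^{1/2+\delta}m\rceil.$$

The sum in (4.1) is at least $(1-o(1))(1+71\delta)^2\kappa$. The sum in (4.4) is asymptotic to $\frac32(\frac12+\delta)\ln\kappa$.

In each case $s_m^2$ is of order $\kappa/\ln\kappa$, so all the conditions hold for large $\kappa$. Letting $\kappa\to\infty$ and then $\delta\to0$ proves the three upper bounds.

**Lower bounds.** Take $f=0$, $g=|\cdot|$, $x_0=\kappa$, and any non-decreasing sequence $a$ in $[0,1]$. All error terms below are uniform in $a$. Since $2>\sqrt e$, we may assume $N\le2\tau$.

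Let $m\le N$ be the first index with $x_m\le\kappa/\ln\kappa$, and put $\kappa'=\kappa-\kappa/\ln\kappa$. Then

$$\kappa'\le\sum_{k=1}^m|v_k|. \tag{4.5}$$

By (3.6), it follows that $m^2\ge\kappa'$ and $\beta_{m-1}\le m/\kappa'$.

Put $G=\kappa/\ln^2\kappa$. For large $\kappa$ we have $H_m\ge x_m\ge\kappa/\ln\kappa-m\ge G$. Also $\beta_{m-1}\sqrt G\to0$. Lemma 5 therefore gives

$$-\ln\Pi_{m,N+1}\ge\ln\frac G{320\tau}=\Big(\frac12-o(1)\Big)\ln\kappa.$$

Since $\beta_{m-1}\to0$, this implies

$$\sum_{k=m}^N\beta_k\ge\Big(\frac34-o(1)\Big)\ln\kappa. \tag{4.6}$$

By monotonicity, the left side is at most

$$\frac{m(N+1-m)}{\kappa'}\le\frac{(N+1)^2}{4\kappa'}.$$

Hence $N^2\ge(3-o(1))\kappa\ln\kappa$, which proves (i).

Now let $a_n=n/(n+b)$, with any $b>0$. Induction gives $|v_k|\le1+\frac{k-1}{b+1}$. By (4.5), $\kappa'\le m+m^2/(2b)$, and so $b\le(1+o(1))(m-1)^2/(2\kappa)$. As $u^2\ln(1/u)\le1/(2e)$ on $(0,1]$,

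$$\sum_{k=m}^N\beta_k\le b\ln\frac N{m-1}\le(1+o(1))\frac{N^2}{4e\kappa}.$$

Together with (4.6), this gives $N^2\ge(3e-o(1))\kappa\ln\kappa$ and proves (ii). $\square$

*Remark 2* The lower bounds in Theorem 3 are one-dimensional, so that theorem also holds in each fixed dimension. The same is true of Theorem 1 for $b\ge3$. For $b<3$, we have not determined the worst-case exponent of $\kappa$ in a fixed finite dimension. Theorems 1 and 2 place it between $\frac{b+3}{2b+3}$ and $\frac6{2b+3}$.

## Appendix

*Proof (Lemma 1)* Write $x=x_{n+1}$, $y=y_n$ and $u=\nabla f(x)-\nabla f(y)$, so that $p_{n+1}=y-x+u$. We have

$$g(x)\le g(z)+\langle y-x-\nabla f(y),x-z\rangle,$$

$$f(y)\le f(z)+\langle\nabla f(y),y-z\rangle,$$

$$f(x)\le f(y)-\langle\nabla f(x),y-x\rangle-\tfrac12\|u\|^2 .$$

The first two are subgradient inequalities. The third holds for every convex function with $1$-Lipschitz gradient (see [8, Theorem 18.15]). Adding them gives

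$$F(x)\le F(z)+\langle y-x,x-z\rangle+\tfrac12\|y-x\|^2-\tfrac12\|p_{n+1}\|^2,$$

which is (2.1). If $f=0$, only the first inequality has any slack. $\square$

**Lemma 7** *Let $\mathcal L$ be the operator of Section 3.3, let $u$ be a real sequence, and let $0\le i<j$. If $(\mathcal Lu)(n)\ge0$ for $i<n<j$, then $u(n)\ge\min\{u(i),u(j)\}$ for $i\le n\le j$.*

*Proof* By (3.12), the sequence $\rho_n(u(n+1)-u(n))$ is non-increasing for $i\le n<j$. So on $[i,j]$ the sequence $u$ is first non-decreasing and then non-increasing. $\square$
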